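# Stackelberg Interdiction against a Logit Adversary on Planar Acyclic Networks: A Quasi-Polynomial Additive Scheme up to a Coverage Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interdiction game of Mai, Bose, Sinha and Nguyen, a defender spreads resources over the critical nodes of an acyclic network, and an adversary then draws a path from a logit model. The known efficient guarantee needs paths through two or more critical nodes to be rare. We give guarantees without that condition. Assume normalized linear payoffs, a fixed lower bound on the deterrent effect of coverage, a fixed noise level and a fixed number of resource kinds. On every planar acyclic network and for every budget, we compute in quasi-polynomial time a feasible strategy that loses at most $\epsilon D$ relative to any strategy with coverage margin $\epsilon$. Here $D$ is the length of a longest path. The margin is automatic when the defender earns zero at minimum coverage, and in general it is NP-hard to remove. Against a rational adversary, the same guarantee holds on all acyclic networks. At every fixed positive noise level, achieving it on all acyclic networks is NP-hard. The main tool is an exchange operation that equalizes the adversary's value functions across a mixture of strategies without using extra resources.

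## 1 Introduction

Network interdiction asks how limited resources should be placed against an opponent who moves through a graph. Mai et al. [2023] introduced a general-sum version in which the opponent follows a recursive logit model. The defender's objective is non-convex and sums over exponentially many paths. They solve the problem when each path meets one critical node, and they bound the loss when other paths have small probability. Their bound is vacuous when every path meets several critical nodes. They ask which properties of a graph lead to good guarantees.

Long paths are difficult because the adversary looks ahead. Coverage near the destination changes its behavior near the origin, so the network cannot simply be cut into independent pieces. The defender may also have to cover many routes that the adversary never takes.

First, we give an additive approximation scheme with no restriction on the budget or on the number of critical nodes per path (Theorem 2). Its error is $\epsilon$ per step of a longest path. The output is exactly feasible and is evaluated against the exact logit response. It competes with every strategy that stays feasible when its coordinates move by $\epsilon$. For fixed model parameters, the running time is quasi-polynomial on acyclic networks of polynomial local treewidth. These include planar networks and lattices of any fixed dimension. The running time is also quasi-polynomial on arbitrary acyclic networks if the adversary is rational, or if the budget is at most proportional to the longest path length.

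Second, we show that neither the margin nor the structural condition can simply be dropped (Theorem 1). Without the margin, the problem is inapproximable even on networks that are locally trees. With the margin, it remains hard on general networks at every fixed positive noise level. Thus, unless NP has quasi-polynomial algorithms, bounded rationality makes the defender's problem strictly harder to approximate.

**Notation:** We write $\operatorname{smax}_i a_i=\mu\log\sum_i e^{a_i/\mu}$, read as $\max_i a_i$ when $\mu=0$. All norms are maximum norms.

## 2 Related Work

**Quantal response models.** The adversary model comes from Rust [1987] and Fosgerau et al. [2013]. For attacks on a single target, Yang et al. [2012] obtain a convex reformulation. Mai et al. [2024] add a near-optimal method for networks, which samples paths and solves a mixed-integer program. Milec et al. [2021] prove hardness of optimal commitment against quantal response in extensive-form games. We know of no earlier quasi-polynomial scheme for logit interdiction with unrestricted path lengths and budgets.

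**Network interdiction and pricing.** Continuous zero-sum interdiction of a rational adversary is a linear program [Fulkerson and Harding 1977]. The closest general-sum problem is shortest-path pricing. With unbounded tolls, it has a logarithmic approximation [Roch et al. 2005] and is hard to approximate below a factor of two [Briest et al. 2010]. Gilbert et al. [2015] study its logit version numerically. Ben-Porat et al. [2024] approximate budgeted subsidies in deterministic decision processes. There the leader pays only along the desired path, whereas an interdictor must also pay along its competitors.

**Techniques.** We use several known ideas:

- guessing portals at many scales [Arora 1998];
- disjunctive formulations [Balas 1998];
- linear programs on tree decompositions [Wainwright and Jordan 2008; Bienstock and Muñoz 2018];
- Shapley–Folkman rounding [Starr 1969].

Lemma 1 is a logit form of the discounting argument attributed to Nisan [Balcan et al. 2008]. Our exchange lemma was suggested by translation submodularity of network potentials [Murota 2003]. The new steps are its exact form for soft Bellman inequalities and its use in rounding.

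## 3 Problem Formulation

The network is a directed acyclic graph with $n$ nodes, origin $s_o$ and destination $s_d$. Let $\Omega$ be the set of $s_o$–$s_d$ paths, and assume that every node lies on one. Let $D$ be the largest number of arcs on a path, and $N(s)$ the set of successors of $s$.

The critical nodes $\mathcal L\not\ni s_d$ are partitioned into $K$ kinds $\mathcal L_k$, with budgets $M_k$ summing to $M$. Given $0\le L^x\le U^x\le1$, the defender chooses from the nonempty set
$$\mathcal X=\Big\{x\in[L^x,U^x]^{\mathcal L}:\ \sum_{s\in\mathcal L_k}x_s\le M_k\ \text{ for all }k\Big\}.$$
At node $s$, the adversary and the defender receive, respectively,
$$v(s;x)=w^f_sx_s+t^f_s,\qquad r(s;x)=w^l_sx_s+t^l_s .$$
Slopes are zero outside $\mathcal L$. We also allow constant adversary utilities $c_{ss'}$ on arcs. All data are rational, and **we assume $|w^f_s|,|w^l_s|,|t^l_s|\le1$ throughout**. The numbers $t^f_s$ and $c_{ss'}$ are unrestricted. For any path $\tau$, let $U(\tau;x)$ and $R(\tau;x)$ be the totals of the adversary and the defender, omitting the last node.

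**Adversary behavior.** The adversary picks $\tau\in\Omega$ with probability proportional to $e^{U(\tau;x)/\mu}$. For $\mu=0$ it picks a best path, and our results hold for every tie-breaking rule. The defender's problem is
$$\max_{x\in\mathcal X}\ F(x)=\mathbb E\,R(\tau;x).\tag{OPT}$$
The next assumption is a quantitative form of the sign conditions of Mai et al. [2023].

**Assumption 1.** Rewards vanish outside $\mathcal L$. On $\mathcal L$, we have $w^l_s>0$ and $w^f_s\le-\omega$, where $\omega\in(0,1]$.

**Coverage margin.** Let $z_s=-t^l_s/w^l_s$ be the coverage at which $r(s;\cdot)$ vanishes. A strategy $x\in\mathcal X$ has *margin $\epsilon$* if it stays in $\mathcal X$ whenever each $x_s$ moves by at most $\epsilon$ toward $z_s$, without passing it. Let $\mathcal X_\epsilon$ be the set of these strategies.

- The set $\mathcal X_\epsilon$ contains the $\epsilon$-interior of $\mathcal X$, the usual benchmark in weak optimization [Grötschel et al. 1988].
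- If every reward is zero at coverage $L^x$, then $\mathcal X_\epsilon=\mathcal X$. An example is the expected weighted number of interceptions, with $L^x=0$.
- If every $z_s$ lies in $[L^x,U^x]$, it suffices to leave $\epsilon|\mathcal L_k|$ of each budget unused.

**Local treewidth.** Ignoring arc directions, let $\operatorname{tw}(\ell)$ be the largest treewidth of a subgraph induced by a ball of radius $\ell$. Planar networks have $\operatorname{tw}(\ell)\le3\ell+1$ [Robertson and Seymour 1984]. Bounded genus gives $\operatorname{tw}(\ell)=O(\ell)$ [Eppstein 2000].

We begin with the limits on what can be achieved.

**Theorem 1.** *The following hold with $K=1$ and under Assumption 1.*

*(i) Fix $\mu\ge0$ and $\gamma\in(0,1/4)$. It is NP-hard to distinguish $\max_{\mathcal X}F\ge(1-2\gamma)D$ from $\max_{\mathcal X}F\le2\gamma D$. This holds even if $\omega=1$, $M\le D$, and all balls up to radius $\Omega(\sqrt n)$ are trees.*

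*(ii) For every fixed $\mu>0$ there are constants $\epsilon,\omega>0$ such that, on general acyclic networks, it is NP-hard to find $\hat x\in\mathcal X$ with $F(\hat x)\ge\sup_{\mathcal X_\epsilon}F-\epsilon D$.*

The proof is in Appendix A.1.

## 4 Hierarchical Linear Programming Algorithm

The algorithm first replaces $F$ by a difference of two soft path values. It then relaxes the new problem to a linear program by guessing checkpoints on the adversary's route at many scales. Finally, it rounds the relaxation from the finest scale upward.

### 4.1 A Difference of Soft Values

For $\theta\ge0$, consider an auxiliary adversary with utilities $v_\theta=v-\theta r$ and $U_\theta=U-\theta R$. Let $F_\theta(x)$ be the defender's payoff against it, and put $\Gamma_\theta(x)=\operatorname{smax}_{\tau\in\Omega}U_\theta(\tau;x)$.

**Lemma 1.** *If $\theta<\theta'$, then $(\theta'-\theta)F_{\theta'}\le\Gamma_\theta-\Gamma_{\theta'}\le(\theta'-\theta)F_\theta$.*

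*Proof.* The function $\theta\mapsto\Gamma_\theta(x)$ is convex, and $-F_\theta(x)$ is a subgradient. ∎

Fix $\mu>0$, $\eta\in(0,1]$ and $\delta\in(0,1/5]$. We work with $\Phi=\Gamma_0-\Gamma_\eta$, which satisfies $\eta F_\eta\le\Phi\le\eta F$.

Upper bounds on $\Gamma_\eta$ come from the convex *Bellman inequality with slack $\xi$* at a node $s\neq s_d$:
$$V_s+\xi\ \ge\ v_\eta(s;x)+\operatorname{smax}_{s'\in N(s)}(c_{ss'}+V_{s'}).\tag{B}$$
The *exact value vector* of $x$ satisfies (B) with equality, $\xi=0$ and $V_{s_d}=0$. It has $V_{s_o}=\Gamma_\eta(x)$. Let $x^0$ have all coordinates equal to $L^x$, and let $V^0$ be its exact value vector.

### 4.2 Windows and Plans

Set
$$\Lambda=\lceil\log_2(n^2/\delta)\rceil,\qquad h=\lceil\mu\Lambda/\delta\rceil,\qquad m=\lceil D/h\rceil .$$
Let $J$ be the least power of two that is at least $128\log_2(2D)/\delta$. We assume $D\ge KJh/\delta$, so that $hm\le2D$. Shallower networks are handled directly in Appendix A.3.

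The *depth* of a node is the length of a longest path to it from $s_o$. For $1\le j\le m$, *window* $S_j$ consists of the nodes other than $s_d$ with depth in $[(j-1)h,jh)$. A path has at most $h$ nodes in each window.

A *checkpoint* at index $j$ is a pair $(u_j,p_j)$. Here $u_j$ is a node outside $S_1\cup\dots\cup S_j$, and $p_j$ is an integer within $2D+2$ of $V^0_{u_j}$. We require $u_0=s_o$, and necessarily $u_m=s_d$.

Let $\Omega_j$ be the set of $u_{j-1}$–$u_j$ paths whose nodes, except the last, lie in $S_j$. It consists of the trivial path if $u_{j-1}=u_j$. Put $G_j(x)=\operatorname{smax}_{\tau\in\Omega_j}U(\tau;x)$.

A *plan* on an index interval $I=(a,b]$ specifies checkpoints at $a,\dots,b$ such that
$$\Omega_j\ne\emptyset\quad\text{and}\quad p_{j-1}-p_j\le G_j(x^0)+5h\qquad(j\in I).\tag{1}$$
Its *score* is the convex function $\Psi(x)=\sum_{j\in I}G_j(x)$. A plan on $(0,m]$ has $\Psi\le\Gamma_0$. We write $S_I=\bigcup_{j\in I}S_j$.

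Let $i^*\ge0$ be the largest integer with $KJ8^{i^*}h\le\delta D$. Then $i^*+1\le\log_2(2D)\le n$.

For $0\le i\le i^*$, the multiples of $J8^i$ cut $(0,m]$ into *blocks of rank $i$*. A block of positive rank has at most eight children of the next lower rank. A *signature* of a rank-$i$ block specifies checkpoints at its endpoints and at the multiples of $8^i$ between them. At rank zero it specifies every checkpoint, and we require it to be a plan.

### 4.3 The Relaxation

For each block $I$ and signature $\alpha$ we define a polytope $\mathcal P(I,\alpha)$ of triples $(x,V,\psi)$. Here $x$ is coverage on $S_I\cap\mathcal L$, the vector $V$ is indexed by all nodes, and $\psi$ stands for the score.

**Rank zero.** We impose
$$x_s\in[L^x,U^x],\qquad |V_s-V^0_s|\le2D+1,\qquad p_j\le V_{u_j}\le p_j+1 .\tag{2}$$
At each $s\in S_I$ we add linear constraints that are implied by (B) with slack $\delta$ and that imply (B) with slack $2\delta$ (Appendix A.4).

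Call $(x,V)$ a *grid pair* if all $x_s-L^x$ and all $V_s$ are multiples of $\delta/4$. The constraint on $\psi$ has three variants.

**(a)** Put $\ell=\lceil64h/\delta\rceil$, and let $H$ be the undirected ball of radius $Jh+\ell$ around $u_a$. Call $s\in S_I$ *inner* if its distance from $u_a$ is less than $Jh+\ell$. All paths of the plan stay within distance $Jh$ of $u_a$. A *local state* consists of $x$ on the inner nodes, $V$ on $H$, and $\psi$. We require the local state to lie in the convex hull of the set $\mathcal Z$ given by the next lemma, which is proved in Appendix A.2.

**Lemma 2.** *There is a finite set $\mathcal Z$ of local states with these properties.*

1. *Each member satisfies (2), satisfies (B) with slack $2\delta$ at inner nodes, and has $\psi\le\Psi(x)$.*
2. *Each grid pair satisfying (2), and (B) with slack $\delta$ at inner nodes, occurs with some $\psi\ge\Psi(x)-\delta|I|$.*
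3. *An extended formulation of $\operatorname{conv}\mathcal Z$ can be built, and its points decomposed into members of $\mathcal Z$, in time $(n/\delta)^{O(\operatorname{tw}(Jh+\ell))}$.*

**(b)** Consider the grid coverage vectors $y$ with $\sum_{s\in S_j\cap\mathcal L}(y_s-L^x)\le h/\delta$ for every $j\in I$. For each such $y$, add the equation $\psi=\Psi(y)+\nabla\Psi(y)\cdot(x-y)$. Take the convex hull of the resulting polytopes.

**(c)** If $h=1$, every path in $\Omega_j$ has at most one arc, so $\Psi$ is affine. Require $\psi=\Psi(x)$.

**Higher ranks.** Choose signatures for the children that extend $\alpha$ and agree at shared endpoints. Take one point from each child's polytope, *all with the same $V$*. Concatenate their coverages and add their scores. The polytope $\mathcal P(I,\alpha)$ is the convex hull of all triples obtained in this way.

> **Algorithm 1.**
> 1. Enumerate the signatures of the rank-$i^*$ blocks that agree at shared endpoints.
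> 2. For each choice, maximize $\sum_I\psi_I-V_{s_o}$ over points $(x_I,V,\psi_I)\in\mathcal P(I,\alpha_I)$ with a common $V$, subject to $V_{s_d}=0$ and $x\in\mathcal X$.
> 3. Round the best solution as in Section 5.3.

## 5 Guaranteed Approximate Solutions

### 5.1 Main Results

Put $Q=C_0K(1+\mu)\delta^{-5}\log^3(n/\delta)$, where $C_0$ is a sufficiently large absolute constant. Running times omit a factor polynomial in the input length.

**Theorem 2.** *Suppose Assumption 1 holds. Let $\epsilon\in(0,1)$ and $\delta=\epsilon^2\omega/400$. On any acyclic network, a deterministic algorithm finds $\hat x\in\mathcal X$ such that*
$$F(\hat x)\ \ge\ F(x)-\mathrm{err}\qquad\text{for all }x\in\mathcal X_\epsilon,$$
*with any one of the following guarantees.*

| | Noise | $\mathrm{err}$ | Time |
|---|---|---|---|
| (a) | $\mu>0$ | $\epsilon D$ | $e^Q(n/\delta)^{O(\operatorname{tw}(Q))}$ |
| (b) | $\mu>0$ | $\epsilon(D+M)$ | $e^Q$ |
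| (c) | $\mu\ge0$ | $\epsilon D+16\mu\log\lvert\Omega\rvert/(\epsilon\omega)$ | $e^Q$ |

Fix $K,\mu,\omega$ and $\epsilon$. Part (a) gives error $\epsilon D$ on planar networks in time $n^{O(\log^3n)}$. For a rational adversary, part (c) gives error $\epsilon D$ on all acyclic networks in time $n^{O(\log^2n)}$. When $\mathcal X_\epsilon=\mathcal X$, the benchmark is the optimum of (OPT) itself.

Theorem 2 follows from a statement that needs neither Assumption 1 nor a margin.

**Theorem 3.** *Let $\mu>0$, $\eta\in(0,1]$ and $\delta\in(0,1/5]$. One can find $\hat x\in\mathcal X$ with*
$$\Phi(\hat x)\ \ge\ \eta\max_{x\in\mathcal X}F_\eta(x)-20\delta D$$
*(a) in time $e^Q(n/\delta)^{O(\operatorname{tw}(Q))}$; (b) in time $e^Q$, at a further loss of $2\delta M$; and (c) in time $e^Q$, if $\mu\le\delta/\Lambda$.*

**Remark 1.** The coefficients of $v_\eta$ are within $\eta$ of those of $v$. By Lemma 1, Theorem 3(a) therefore also competes, up to $20\delta D/\eta$, with the best payoff that can be guaranteed when each adversary coefficient is uncertain by $\eta$.

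### 5.2 Exchanging Coverage within a Mixture

A point of the relaxation mixes many strategies for one block. We cannot just select one of them, because its value function may be far from the average on which the other blocks rely. The next lemma moves coverage between the strategies until their value functions are close. It barely changes coverage at nodes where the values were already close.

**Lemma 3 (Exchange).** *Fix positive weights $\pi_\sigma$ summing to one, and $\Delta>0$. There is a map $T$ on real vectors indexed by $\sigma$ with the following properties.*

1. *$T$ preserves the $\pi$-mean and is non-expansive. The coordinates of any output lie in an interval of length $2(\Delta+\mu\Lambda)$.*
2. *Suppose all pairs $(x^\sigma,V^\sigma)$ satisfy (B) at $s$ with slack $\xi$. Put $(\tilde V_u^\sigma)_\sigma=T((V_u^\sigma)_\sigma)$ for every node $u$. There are $\tilde x^\sigma_s\in[L^x,U^x]$, with the same mean as the $x_s^\sigma$, such that all $(\tilde x^\sigma,\tilde V^\sigma)$ satisfy (B) at $s$ with slack $\xi$.*
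3. *If, in addition, the $V_s^\sigma$ lie in an interval of length $\Delta-2$, then $|\tilde x_s^\sigma-x_s^\sigma|\le2e^{-\Lambda}$.*

*Proof.* **Step 1: a superadditive map.** Put $\lambda=e^{-\Lambda-\Delta/\mu}$. For $y>0$, define
$$\varphi(y)=\frac{y+\lambda}{1+\lambda y},\qquad \gamma(y)=\log\frac{y}{\varphi(y)}=\log(1+\lambda y)+\log\frac{y}{y+\lambda}.$$
Both functions are concave and strictly increasing. Also, $\lambda<\varphi<1/\lambda$, $\gamma(1)=0$, and $\gamma$ has range $\mathbb R$.

For a positive vector $Z$, let $C(Z)$ be the unique solution of $\sum_\sigma\pi_\sigma\gamma(Z_\sigma/C)=0$. It lies between the smallest and largest coordinates of $Z$, and it is homogeneous of degree one. The set
$$\{Z:C(Z)\ge1\}=\Big\{Z:\sum_\sigma\pi_\sigma\gamma(Z_\sigma)\ge0\Big\}$$
is convex. It contains $Z/C(Z)$ and $Z'/C(Z')$, and hence $(Z+Z')/(C(Z)+C(Z'))$. Thus $C$ is superadditive.

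The function $(y,C)\mapsto C\varphi(y/C)$ is positive, concave and homogeneous. It is therefore superadditive and nondecreasing. Consequently
$$\hat T_\sigma(Z)=C(Z)\,\varphi\big(Z_\sigma/C(Z)\big)$$
is homogeneous, superadditive and nondecreasing.

Define $T(V)=\mu\log\hat T(e^{V/\mu})$. This map is monotone and commutes with adding a constant, so it is non-expansive. It preserves the mean by the equation defining $C$. Its coordinates are within $\mu\log(1/\lambda)=\Delta+\mu\Lambda$ of $\kappa(V):=\mu\log C(e^{V/\mu})$. This proves part 1.

**Step 2: the Bellman inequality.** Write $v^\sigma=v_\eta(s;x^\sigma)-\xi$ and $W^\sigma=V_s^\sigma-v^\sigma$. As an inequality between vectors indexed by $\sigma$, (B) reads
$$e^{W/\mu}\ge\sum_{s'\in N(s)}e^{c_{ss'}/\mu}\,e^{V_{s'}/\mu}.$$
Applying $\hat T$ gives the same inequality for $T(W)$ and the $T(V_{s'})$. It remains to find $\tilde x_s$ such that
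$$T(V_s)_\sigma-T(W)_\sigma=v_\eta(s;\tilde x^\sigma)-\xi .\tag{3}$$
If $v_\eta(s;\cdot)$ is constant, take $\tilde x_s=x_s$.

Otherwise, write $T(V)_\sigma=V^\sigma-f(V^\sigma-\kappa(V))$ with $f(t)=\mu\gamma(e^{t/\mu})$. For $y=e^{t/\mu}$,
$$f'(t)=\frac{\lambda y}{1+\lambda y}+\frac{\lambda}{y+\lambda}\in(0,1),\qquad f'(t)\le2\lambda e^{|t|/\mu}.$$
Put $\bar v=\kappa(V_s)-\kappa(W)$. The mean value theorem gives values $\vartheta_\sigma\in(0,1)$ of $f'$ such that
$$T(V_s)_\sigma-T(W)_\sigma=v^\sigma-\vartheta_\sigma(v^\sigma-\bar v).$$
Since $T$ preserves means, $\bar v$ is the average of the $v^\sigma$ with weights proportional to $\pi_\sigma\vartheta_\sigma$. Let $\bar x$ be the corresponding average of the $x_s^\sigma$, and set
$$\tilde x_s^\sigma=x_s^\sigma-\vartheta_\sigma(x_s^\sigma-\bar x).$$
These numbers lie in $[L^x,U^x]$ and have the original mean. They satisfy (3) because $v_\eta$ is affine. This proves part 2.

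In part 3, the slope of $v_\eta$ is at most $2$ in absolute value. Each of $V_s$ and $W$ therefore has spread at most $\Delta$. All arguments of $f'$ above lie in $[-\Delta,\Delta]$, so $\vartheta_\sigma\le2e^{-\Lambda}$. ∎

### 5.3 Rounding the Relaxation

Put $\rho_i=64\cdot8^ih$. If $J\nmid j$, let $e_j=0$. Otherwise let $e_j=2\rho_i$, where $i\le i^*$ is largest with $J8^i\mid j$.

Let $j'<j''$ be consecutive signature indices of a rank-$i$ block. Since $J$ is a power of two, at most $8^i/(J8^{i'})$ multiples of $J8^{i'}$ lie strictly between them. Summing over $i'\le i^*$, and counting in the same way on $(0,m)$, gives
$$\sum_{j'<j<j''}e_j\le\delta8^ih,\qquad \sum_{0<j<m}e_j\le\delta hm .\tag{4}$$

A *solution* on $I$ consists of a plan, coverages $x_s\in[L^x,U^x]$ on $S_I$, and one vector $V^j$, indexed by all nodes, for each $j\in I$. We require that $(x,V^j)$ satisfy (B) on $S_j$ with slack $3\delta$, and that $\|V^j-V^{j+1}\|\le e_j$.

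**Lemma 4.** *Consider a solution and indices $j\le j'$ in $I$. Let $\Pi$ be a nonempty set of $u$–$u'$ paths whose nodes, except the last, lie in $S_j\cup\dots\cup S_{j'}$. Suppose $u'$ is in no window before $j'$. Then, with $|\tau|$ the number of arcs of $\tau$,*
$$V^j_u-V^{j'}_{u'}\ \ge\ \operatorname{smax}_{\tau\in\Pi}\big(U_\eta(\tau;x)-3\delta|\tau|\big)-(e_j+\dots+e_{j'-1}).$$

*Proof.* For $s\in S_t$ with $j\le t\le j'$, put $Y_s=V_s^t+e_t+\dots+e_{j'-1}$. For later nodes, put $Y_s=V_s^{j'}$. Then $V_s^t+e_t+\dots+e_{j'-1}\ge Y_s$ whenever $s$ is in no window before $t$. Hence $Y$ satisfies (B) with slack $3\delta$ on all these windows. Iterate this inequality along the paths of $\Pi$. ∎

The next lemma is the central step. If solutions share a signature, they nearly agree on the value of every node that matters to the score of any one of them.

**Lemma 5.** *Let $I$ have rank $i$, and put $g=8^i$. Consider a mixture of solutions $\sigma$ on $I$ with a common signature. Suppose that $|V^{\sigma,j}_{u_t}-p_t|\le9gh$ for all $\sigma$, all $j\in I$ and all signature indices $t$.*

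*We can modify the solutions, keeping their plans and the means of $x^\sigma$ and of each $V^{\sigma,j}$, so that every $V^{\sigma,j}$ is within $\rho_i$ of its mean. Each score falls by at most $2e^{-\Lambda}|S_I|$.*

*Proof.* For each $j$, apply Lemma 3 with $\Delta=30gh$ to the vectors $V^{\sigma,j}$ and the coverages on $S_j$. The inequalities (B) are preserved. So are the bounds $e_j$, because $T$ is non-expansive. The resulting spread is at most $2(\Delta+\mu\Lambda)\le\rho_i$. It remains to bound the change in score.

Fix $\sigma$ and $j$. For $s\in S_j$, let $q_s$ be the probability of visiting $s$ under the logit distribution on $\Omega_j^\sigma$ with utility $U(\cdot;x^\sigma)$. By convexity,
$$G_j^\sigma(\tilde x^\sigma)\ge G_j^\sigma(x^\sigma)-\sum_s q_s|\tilde x_s^\sigma-x_s^\sigma| .$$
We show that each summand is at most $2e^{-\Lambda}$. This is clear if $q_s<e^{-\Lambda}$, so assume otherwise.

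Take consecutive signature indices $j'<j\le j''$. Consider all concatenations of paths from $\Omega^\sigma_{j'+1},\dots,\Omega^\sigma_{j''}$. Changing coverage changes each $G^\sigma_t$ by at most $h$. By (1), the soft maximum of $U(\cdot;x^\sigma)$ over these concatenations is therefore at least $p_{j'}-p_{j''}-6gh$. Keeping only those through $s$ loses at most $\mu\Lambda\le\delta h$.

Split the remaining paths at $s$, and call the sets of prefixes and suffixes $\Pi_1$ and $\Pi_2$. Apply Lemma 4 to both sets in *any* solution $\sigma'$ of the mixture. Since $v_\eta(\cdot;x^{\sigma'})\ge v(\cdot;x^\sigma)-3$, we obtain
$$V^{\sigma',j'+1}_{u_{j'}}-V^{\sigma',j}_s\ge A_1,\qquad V^{\sigma',j}_s-V^{\sigma',j''}_{u_{j''}}\ge A_2 .$$
Here $A_1$ and $A_2$ are the soft maxima of $U(\tau;x^\sigma)-(3+3\delta)|\tau|$ over $\Pi_1$ and $\Pi_2$, less the corresponding sums of the $e_t$. They do not depend on $\sigma'$. Each concatenation has at most $gh$ arcs, so (4) gives
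$$A_1+A_2\ge p_{j'}-p_{j''}-(9+5\delta)gh\ge p_{j'}-p_{j''}-10gh .$$
Thus all the values $V_s^{\sigma',j}$ lie in
$$[\,p_{j''}-9gh+A_2,\ \ p_{j'}+9gh-A_1\,].$$
This interval has length at most $28gh\le\Delta-2$. Part 3 of Lemma 3 completes the proof. ∎

**Lemma 6.** *Let $I$ have rank $i$, and let $(x,V,\psi)\in\mathcal P(I,\alpha)$. One can construct a mixture of solutions with signature $\alpha$ such that, for all $j\in I$ and all $\sigma$,*
$$\mathbb Ex^\sigma=x,\qquad \mathbb EV^{\sigma,j}=V,\qquad \|V^{\sigma,j}-V\|\le\rho_i,\qquad \mathbb E\Psi^\sigma(x^\sigma)\ge\psi-2(i+1)e^{-\Lambda}|S_I| .$$

*Proof.* **Rank zero, variants (b) and (c).** The point is a mixture of triples that satisfy (2), satisfy (B) with slack $2\delta$, and have $\psi\le\Psi(x)$. Regard each as a solution whose vectors $V^j$ are all equal, and apply Lemma 5.

**Rank zero, variant (a).** Decompose the local state into members of $\mathcal Z$. Extend each member by the values of $(x,V)$ on the remaining coordinates. These pairs satisfy (B) at inner nodes.

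The proof of Lemma 5 uses (B) only along the plan's paths, and Lemma 3 preserves (B) node by node. We therefore obtain pairs $(x^\sigma,V^\sigma)$ with the required means, distances and scores. They satisfy (B) with slack $2\delta$ at inner nodes.

Let $\chi(s)$ equal $1$ up to distance $Jh$ from $u_a$, equal $0$ from distance $Jh+\ell$ on, and be linear in the distance in between. Replace each pair by
$$x_s+\chi(s)(x_s^\sigma-x_s),\qquad V_s+\chi(s)(V_s^\sigma-V_s).$$
Means and scores do not change, and distances to $V$ do not increase.

Fix $s\in S_I$. If the constant weight $\chi(s)$ were also used at all successors of $s$, convexity would give (B) at $s$ with slack $2\delta$. This includes non-inner nodes, where $\chi(s)=0$. The actual weights change each successor's value by at most $\rho_0/\ell\le\delta$. Hence (B) holds with slack $3\delta$.

**Positive rank.** Write the point as a mixture of concatenations. For a concatenation with common vector $V'$, apply induction to each child and couple the resulting mixtures in any way.

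All vectors obtained are within $\rho_{i-1}$ of $V'$. Adjacent ones therefore differ by at most $2\rho_{i-1}\le e_j$ at a boundary $j$ between children. So the children's solutions join into solutions on $I$.

At every signature index $t$ we have $V'_{u_t}\in[p_t,p_t+1]$, because this constraint of (2) is inherited from rank zero. Since $1+\rho_{i-1}\le9\cdot8^ih$, Lemma 5 applies to the combined mixture over all concatenations. It gives the claim. ∎

### 5.4 Completing the Proofs

*Proof of Theorem 3.* Let $\mathrm{LP}$ be the best value found in Step 2 of Algorithm 1. The running time is bounded in Appendix A.4.

**Step 1: the relaxation has a large value.** Fix $x\in\mathcal X$, with exact value vector $V$. Draw a path from the logit distribution with utility $U_\eta$, and let $u_j$ be its first node outside $S_1\cup\dots\cup S_j$.

Put $G_j^\eta=\operatorname{smax}_{\tau\in\Omega_j}U_\eta(\tau;x)$. The nodes $u_j$ form a Markov chain with transition probabilities
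$$\exp\big((G_j^\eta+V_{u_j}-V_{u_{j-1}})/\mu\big).$$
Given these nodes, the pieces of the path have independent logit distributions on the sets $\Omega_j$.

The chance of ever taking a transition of probability below $e^{-\Lambda}$ is at most $mne^{-\Lambda}\le\delta$. Since $|R|\le2D$, some realization $u=(u_j)$ satisfies
$$V_{u_{j-1}}-V_{u_j}\le G_j^\eta+\delta h\ \text{ for all }j,\qquad \mathbb E[R\mid u]\ge F_\eta(x)-4\delta D .\tag{5}$$
Jensen's inequality gives $\Psi(x)\ge\sum_jG_j^\eta+\eta\,\mathbb E[R\mid u]$. Summing (5) over $j$, we obtain
$$\Psi(x)-V_{s_o}\ge\eta F_\eta(x)-6\delta D .$$

Round $(x,V)$ down to a grid pair, and let $p_j$ be the floor of the rounded $V_{u_j}$. The coverage stays in $\mathcal X$. The pair satisfies (2), and it satisfies (B) with slack $3\delta/4$. Since $G_j^\eta\le G_j(x^0)+3h$, (5) gives (1), even with $4.25h$ in place of $5h$.

Rounding lowers $\Psi$ by at most $\delta D/4$. In variant (a), the score variables lose at most a further $\delta m\le\delta D$.

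In variant (b), take $y=x$ on windows where this is allowed, and $y=x^0$ on the others. There are at most $\delta M/h$ other windows, and the tangent loses at most $2h$ on each.

Hence $\mathrm{LP}\ge\eta F_\eta(x)-8\delta D$, less $2\delta M$ in variant (b).

**Step 2: rounding loses little.** Apply Lemma 6 to each rank-$i^*$ block of an optimal point. Now reweight these mixtures. Maximize the total mean score, subject to the weights in each block summing to one and the $K$ resource totals staying unchanged. In a basic optimal solution of this linear program, at most $K$ blocks have more than one positive weight.

In each block, take the newly weighted means of $x^\sigma$ and $V^{\sigma,j}$, together with the plan of the highest-scoring solution of positive weight. By convexity this is a solution, and its vectors are within $\rho_{i^*}$ of $V$. The blocks therefore join into a solution on $(0,m]$, whose coverage $\hat x$ lies in $\mathcal X$.

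Averaging lowers the score only in the $K$ exceptional blocks, by at most $J8^{i^*}h$ in each. Thus
$$\Gamma_0(\hat x)\ge\sum_I\psi_I-2n^2e^{-\Lambda}-KJ8^{i^*}h\ge\sum_I\psi_I-3\delta D .$$
Lemma 4, the bound (4) and $2\rho_{i^*}\le\delta D$ give
$$\Gamma_\eta(\hat x)\le V_{s_o}+2\rho_{i^*}+3\delta D+\delta hm\le V_{s_o}+6\delta D .$$
So $\Phi(\hat x)\ge\mathrm{LP}-9\delta D$. Apart from the extra term in variant (b), the two steps lose $17\delta D$. This leaves $3\delta D$ for numerical error. ∎

*Proof of Theorem 2.* Take $\eta=\epsilon\omega/8$, so that $\delta=\epsilon\eta/50$. For $x\in\mathcal X_\epsilon$ and $\theta\in\{\eta,2\eta\}$, put
$$x'_s=x_s+\frac{\theta\,r(s;x)}{w_s^f-\theta w_s^l}.$$
Then $x'_s$ lies between $x_s$ and $z_s$, and $|x'_s-x_s|\le2\theta/\omega\le\epsilon/2$. Hence $x'\in\mathcal X$.

Moreover, $v_\theta(s;x')=v(s;x)$ at every node. The auxiliary adversary thus responds to $x'$ exactly as the true adversary responds to $x$, and
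$$F_\theta(x')\ge F(x)-\epsilon D/2 .\tag{6}$$
Parts (a) and (b) follow from Theorem 3, the inequality $\Phi\le\eta F$, and (6) with $\theta=\eta$.

For (c), apply Theorem 3(c) at noise $\mu'=\delta/(n\Lambda)$. Superscripts will indicate the noise level. A soft maximum over $\Omega$ exceeds the maximum by at most the noise times $\log|\Omega|$. Switching between $\mu$ and $\mu'$ therefore changes any difference $\Gamma_\theta-\Gamma_{\theta'}$ by at most $\nu=\mu\log|\Omega|+\delta$. Take $x'$ for $\theta=2\eta$. Lemma 1 gives
$$\begin{aligned}\eta F^\mu(\hat x)&\ge\Phi^{\mu'}(\hat x)-\nu\ \ge\ \eta F_\eta^{\mu'}(x')-20\delta D-\nu\\&\ge\big(\Gamma^{\mu'}_\eta-\Gamma^{\mu'}_{2\eta}\big)(x')-20\delta D-\nu\ \ge\ \eta F^\mu_{2\eta}(x')-20\delta D-2\nu .\end{aligned}$$
Divide by $\eta$ and apply (6). ∎

## 6 Conclusion

Up to a coverage margin and for fixed model parameters, long paths and large budgets do not prevent additive approximation of this interdiction game. Quasi-polynomial time suffices on all acyclic networks against a rational adversary, and on those of polynomial local treewidth against a logit adversary. The exponents are large, and we make no claim of practical efficiency. It remains open whether polynomial time suffices, and whether the exchange argument extends to cyclic networks or several adversary types.

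## A Detailed Proofs

### A.1 Proof of Theorem 1

In both parts, $[L^x,U^x]=[0,1]$, and all unspecified payoffs are zero.

**Game instance for (i).** The reduction follows the pattern of those for interval critical paths and for pricing [Chanas and Zieliński 2002; Roch et al. 2005]. Take a 3-SAT formula with $p$ variables and $q$ clauses. A *chain* is a path of $A$ critical nodes.

Join the following in series, through non-critical junctions: a gadget for each variable, a *prize path* of $B$ critical nodes, and a gadget for each clause. Each gadget consists of parallel chains, one for each of its literals.

For each clause chain, add a *shortcut* to its first node from the last node of the variable chain of the opposite literal. A shortcut passes through $A$ non-critical nodes, each of utility $1/2$.

All critical nodes have $v=-x_s$. The reward is $1+\gamma x_s$ on the prize path and $\gamma x_s$ on chains. The budget $M$ is the number of chain nodes.

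We have $|\Omega|\le2^p3^q(1+3q)$. We can therefore choose $A=\Theta(p+q)$ so that paths at least $A/2$ worse than the best always have total probability at most $\gamma$. Let $B=\lceil n_0/\gamma\rceil$, where $n_0$ counts the other nodes. Then $B\ge(1-\gamma)D$, $M\le D$ and $n=O(A^2)$. Every undirected cycle contains a whole chain or shortcut, so balls of radius less than $(A-1)/2$ are trees.

**Reduction for (i).** Suppose the formula is satisfiable. Select the chains of a satisfying assignment and of one true literal per clause. Cover all other chains fully, and cover nothing else. The selected path has utility $0$. Every other path meets a covered chain and uses at most one shortcut, so its utility is at most $-A/2$. Hence $F\ge(1-\gamma)B\ge(1-2\gamma)D$.

Suppose the formula is unsatisfiable. Every path through the prize uses a variable chain and a clause chain of opposite literals. The shortcut between them improves its utility by at least $A/2$, whatever the coverage. The prize is thus reached with probability at most $\gamma$, and $F\le2\gamma D$.

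**Game instance for (ii).** Take a graph with $p$ vertices, maximum degree three and independence number $\alpha\ge p/4$. By APX-hardness [Alimonti and Kann 2000], it is NP-hard to estimate $\alpha/p$ within some absolute constant. Color the graph with four colors, and orient each edge toward its higher color.

Replace each vertex by a chain of $A$ critical nodes with $v=-x_s$, the first of which has reward $1$. Join the origin to the start of each chain, and its end to the destination. Replace each oriented edge by a connection, from the end of one chain to the start of the other, through three critical nodes of reward $-1$. Add $Cp$ parallel non-critical nodes between origin and destination. Set $M=|\mathcal L|$.

**Reduction for (ii).** For vertex $i$, let $y_i=\exp(-\sum x_s/\mu)\in[e^{-A/\mu},1]$, with the sum taken over its chain. The oriented graph has at most $40p$ directed paths. One with $j\le4$ vertices earns $3-2j$. Hence
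$$F=\frac{\sum(3-2j)\prod y_i}{Cp+\sum\prod y_i},$$
where both sums run over these paths.

The numerator is multilinear. At the indicator of a vertex set, it is at most the number of vertices minus the number of edges in that set, which is at most $\alpha$. So it is at most $\alpha$ on $[0,1]^p$. Covering exactly the chains outside a maximum independent set makes it at least $\alpha-200pe^{-A/\mu}$. Therefore
$$\big|\,C\max F-\alpha/p\,\big|\le40/C+200e^{-A/\mu}.$$

Fix large constants $A$ and $C$. Then $D$ is bounded by a constant, and it is NP-hard to estimate $\max F$ within some constant.

Finally, replace each zero slope at a critical node by $w_s^f=-\omega$ or $w_s^l=\omega$. Because $D$ and $\mu>0$ are fixed, this changes $F$ by $O(\omega)$. Restricting to $[\epsilon,1-\epsilon]^{\mathcal L}\subseteq\mathcal X_\epsilon$ changes its maximum by $O(\epsilon)$. Since $F(\hat x)$ can be evaluated in polynomial time, sufficiently small constants $\omega$ and $\epsilon$ give the claim. ∎

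### A.2 Proof of Lemma 2

Let $w$ be the treewidth of $H$. A decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ [Korhonen 2021]. Make it rooted and binary, with a separate leaf bag for each arc.

We evaluate at most two soft maxima at each node $s$. The first is the one in (B). The second is needed if $s\in S_j$ lies on a path of $\Omega_j$, and it occurs in the recursion
$$Y_s=v(s;x)+\operatorname{smax}_{s'}(c_{ss'}+Y_{s'}).$$
Here $ss'$ ranges over the arcs used by $\Omega_j$, and the term for $s'=u_j$ is just $c_{ss'}$. For a nontrivial window, $G_j(x)=Y_{u_{j-1}}$.

Evaluate each soft maximum two terms at a time, moving up the subtree of bags that contain $s$. Round every intermediate result down to a multiple of $\delta/(3n^2)$. Soft maxima are monotone and non-expansive, so each computed number lies below its true value by at most $\delta$.

Let $\mathcal Z$ consist of the grid pairs that satisfy (2) and pass the test (B) with slack $\delta$ at inner nodes, using the computed soft maxima. Attach the computed score as $\psi$. Parts 1 and 2 follow.

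For each of its nodes, the state of a bag records $x_s$, $V_s$, the computed $Y_s$, and the two partial soft maxima. Each recorded number is either an empty maximum or within $O(D)$ of its value at $(x^0,V^0)$. A bag therefore has $(n/\delta)^{O(w)}$ states. Every consistency condition involves only a bag and its children.

Introduce a probability distribution on the consistent states of each bag and its children, and require overlapping marginals to agree. On a tree, these are exactly the marginals of mixtures of globally consistent states. To decompose a point, choose a global state in its support from the root downward, subtract the largest feasible multiple, and repeat. Each step makes some variable zero. Since $x$, $V$ and $\psi$ are linear in the marginals, part 3 follows. ∎

### A.3 Shallow Networks

Suppose $D<KJh/\delta$. By Lemma 1, it suffices to maximize $\Phi$ approximately. Rounding $x$ down to the grid changes $\Phi$ by at most $\delta D$.

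**(a)** The whole network is a ball of radius $D\le Q$. Use the states of Appendix A.2 to evaluate both $\Gamma_0$ and $\Gamma_\eta$. Add $K$ counters for resource use, each with $O(n/\delta)$ values. Dynamic programming maximizes $\Phi$ over feasible grid strategies within $2\delta$, in time $(n/\delta)^{O(\operatorname{tw}(Q)+K)}$.

**(b)** If $M\ge2D/\delta$, any feasible strategy suffices, since $|\Phi|$ and $|\eta F_\eta|$ are at most $2D$. Otherwise, enumerate the at most $(n+1)^{4M/\delta}$ feasible grid strategies.

**(c)** Here $\mu\log|\Omega|\le\delta D$. Enumerate the at most $n^D$ paths $\tau$. For each, maximize the concave function $U(\tau;x)-\Gamma_\eta(x)$ over $\mathcal X$, and return the best result.

In (b) and (c), the bound on $D$ keeps the time within $e^Q$.

### A.4 Running Time and Precision

**Linearizing (B).** Put $y_{s'}=(v_\eta(s;x)+c_{ss'}+V_{s'}-V_s-\delta)/\mu$. Choose a rational, convex, piecewise-linear function $E$ with
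$$e^y-\delta/(n\mu)\le E(y)\le e^y\qquad(y\le0).$$
It needs $O(1+n\mu/\delta)$ pieces. Impose $y_{s'}\le0$ and $\sum_{s'}E(y_{s'})\le1$. These constraints are implied by slack $\delta$. They imply $\sum_{s'}e^{y_{s'}}\le1+\delta/\mu\le e^{\delta/\mu}$, which is slack $2\delta$.

**Size.** The convex hull of a union of polytopes has an extended formulation of size linear in the total size of their formulations. Its solutions display the convex decomposition [Balas 1998].

There are $O(nD)$ checkpoints per index, so each rank multiplies the formulation size by $e^{O(J\Lambda)}$. There are $O(\Lambda)$ ranks. By the maximality of $i^*$, there are at most $16K/\delta+1$ top blocks. Step 1 of Algorithm 1 thus has $e^{O(KJ\Lambda/\delta)}$ choices. Variant (b) has at most $(n+1)^{4Jh/\delta^2}$ vectors $y$ per rank-zero block.

Since $J=O(\Lambda/\delta)$ and $h=O((1+\mu)\Lambda/\delta)$, these bounds and Lemma 2 give the stated running times. In Lemma 6 we couple mixtures through a common uniform random variable. Their support sizes then add, so they never exceed the formulation size.

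**Precision.** The comparison point in Section 5.4 satisfies (1), and the bound on $V-V^0$ in (2), with constant room. Rational approximations of $G_j(x^0)$ and $V^0$ therefore suffice. Tangents in variant (b) are replaced by arbitrarily close rational minorants. The linear programs are then solved exactly.

The map $T$ is evaluated by bisection on $\kappa$ in $\sum_\sigma\pi_\sigma f(V^\sigma-\kappa)=0$. Each function $f(V^\sigma-\kappa)$ is decreasing and 1-Lipschitz in $\kappa$. A residual $\zeta$ thus causes an error of at most $\zeta/\pi_\sigma$ in coordinate $\sigma$. Coverages are recovered from (3).

Polynomially many bits in the encoding length of the formulation make all accumulated errors exponentially small. Clipping $\hat x$ to $[L^x,U^x]$ and moving it slightly toward $x^0$ restores exact feasibility. Since $\Phi$ is $3D$-Lipschitz, the total loss fits within the reserved $3\delta D$. ∎
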